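\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\sep}{{\rm sep}}
\newcommand{\Split}{{\rm Split}}
\newcommand{\E}{{\mathbb E}}
\def\mcP{\mathcal{P}}
\def\mcQ{\mathcal{Q}}
\def\mcR{\mathcal{R}}

\title{Exact integrality gaps and rounding barriers\\ for capacitated cluster editing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capacitated cluster editing asks for a partition of a complete edge-signed graph into clusters of at most $k$ vertices with the fewest disagreements.
Ma et al.\ ({\em arXiv 2026}) obtained a $(1.7537+\epsilon)$-approximation by rounding the cluster LP and splitting the oversized clusters.
Without capacities, the integrality gap of this LP has since been shown to be exactly $4/3$.
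We show that a capacity changes the picture.
First, the integrality gap is exactly $2k/(k+1)$ for every $k$.
We also determine the gap exactly when the integral solution may exceed the capacity by a factor $1+\delta$, for $\delta$ below a very small absolute constant:
cliques are the worst instances, and as $k\to\infty$ the gap tends to $2-4\sqrt\delta+O(\delta)$.
Secondly, the hybrid algorithms of Ma et al., with uniformly random splitting, have ratio at least $5/3$ against the integral optimum, even if the LP is solved exactly.
The same bound holds for every pivoting rule that admits vertices at LP distance tending to zero with probability tending to one.
Lastly, their downsizing procedure loses an additive $2\OPT_\infty$ when given an optimal uncapacitated partition,
and we show that no polynomial-time procedure reduces the coefficient $2$ below $2/17$ unless P${}={}$NP.
\end{abstract}

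\section{Introduction}
In Cluster Editing, or correlation clustering on complete graphs~\cite{BBC04}, each pair of vertices carries a sign.
A partition of the vertices pays one for each positive pair that it separates and one for each negative pair that it keeps together.
In {\em Capacitated} Cluster Editing no part may have more than $k$ vertices.
We write $\OPT_k$ for the minimum cost, and $\OPT_\infty$ when there is no capacity.

Ma et al.~\cite{MCC26} recently lowered the approximation ratio for the capacitated problem from $5.37$ to $1.7537+\epsilon$.
They start from a solution $z$, of cost $L(z)$, to the cluster LP restricted to sets of size at most $k$.
One candidate partition is sampled from $z$.
A second is built by pivoting and then {\em downsized}, that is, its oversized parts are split without regard to the signs.
The cheaper candidate has expected cost at most
\begin{equation}
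\label{eq:known}
\tfrac95L(z)+\tfrac1{10}\OPT_k \qquad\mbox{or}\qquad \tfrac{306}{203}L(z)+\tfrac{50}{203}\OPT_k,
\end{equation}
for ordinary and conditional pivoting, respectively.
Soon afterwards, Azizeddin and Kipouridis~\cite{AK27} rounded the uncapacitated cluster LP within $4/3$, which is its integrality gap.
One might expect better rounding to bring the capacitated ratio down to the same value.
We prove limits on each of the three ingredients: the relaxation, the hybrid rounding, and the downsizing.

\subsection{Our results}
Let $L_k^*$ be the optimum of the cluster LP with capacity $k$.
We compare it with the best partition of capacity $K\ge k$.
Define
\begin{equation}
\label{eq:gamma}
\gamma(k,K)=\max\left\{\frac{2K(n-K)}{n(n-k)} : n\in\mathbb Z,\ K<n\le 2K\right\}.
\end{equation}

\begin{theorem}
\label{thm:gap}
There is an absolute constant $\delta_0>0$ such that, for all integers $1\le k\le K\le(1+\delta_0)k$,
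every instance satisfies $\OPT_K\le\gamma(k,K)\,L_k^*$, and some positive clique on more than $K$ vertices attains equality.
In particular, for every $k$ the integrality gap of the capacitated cluster LP is exactly $\gamma(k,k)=2k/(k+1)$.
\end{theorem}

The examples are simple, and the work lies in proving that nothing is worse.
Our proof takes $\delta_0=10^{-13}$, which we have not optimized.
If $k\to\infty$ and $K/k\to1+\delta$, then
\[
\gamma(k,K)\to\frac{2}{\bigl(1+\sqrt{\delta/(1+\delta)}\bigr)^2}=2-4\sqrt\delta+O(\delta).
\]
The lower bound holds for every $K\ge k$, and this limit still exceeds $4/3$ at $\delta=0.05$.

By Theorem~\ref{thm:gap}, a guarantee $aL(z)+b\OPT_k$ that is valid for all $k$ must have $a/2+b\ge1$, whatever the algorithm.
Both guarantees in Eq.~\eqref{eq:known} meet this condition with equality, so neither coefficient can be lowered on its own.
This leaves room to move along the line $a/2+b=1$, and our second result limits how far the hybrid method can move.

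We call a pivoting rule {\em faithful} if its first pivot is uniformly random and, given this pivot,
a vertex at LP distance $x$ from it is left out of the first cluster with probability at most $\omega(x)$.
Here $\omega$ does not depend on the instance and tends to $0$ as $x\to0$, with $\omega(0)=0$.
The rule may use the signs, may correlate its decisions, and is unrestricted after the first cluster.
The conditional rule of Ma et al.\ and the rule of Cao et al.~\cite{CCL24} are faithful with $\omega(x)=x$.
We call a rounding {\em blind} if it proposes feasible partitions knowing only the vertex set, $k$ and $z$, after which the cheapest proposal is returned.

\begin{theorem}
\label{thm:barrier}
Let $\epsilon>0$. Each of the following algorithms has an instance on which its expected cost is at least $(5/3-\epsilon)\OPT_k$, with $\OPT_k>0$.
\begin{enumerate}
\item[(a)] The better of cluster sampling and a uniformly random downsizing of a pivoting partition, where the pivoting rule is the ordinary one or any fixed faithful one.
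The bound holds for {\em every} $z$ with $L(z)\le(1+\delta)L_k^*$, where $\delta>0$ depends only on $\epsilon$ and the rule.
\item[(b)] Any blind rounding that makes at most $2^{cn}$ proposals on $n$ vertices, where $c>0$ depends only on $\epsilon$.
The bound holds for {\em some} $z$ with $n$ positive values and $L(z)\le(1+\epsilon)L_k^*$.
\end{enumerate}
\end{theorem}

Ma et al.\ allow any split, so part (a) applies to both of their hybrids.
No sharper analysis, and no other faithful choice of admission probabilities, can lower their ratio $1.7537$ by more than $0.088$.
Theorem~\ref{thm:barrier} is a statement about these classes of algorithms and not a hardness result, and we do not prove a matching upper bound.

The algorithms in Theorem~\ref{thm:barrier} fail because they evict the wrong vertices from an oversized cluster, which suggests downsizing more carefully.
Given an optimal uncapacitated partition, the downsizing theorem of~\cite{MCC26} yields cost at most $\OPT_k+2\OPT_\infty$.
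Our last result shows that part of this loss is unavoidable.

\begin{theorem}
\label{thm:hard}
Let $0\le c\le1$. Suppose that a polynomial-time algorithm, given an instance and an optimal uncapacitated partition,
returns a $k$-feasible partition of cost at most $\OPT_k+c\,\OPT_\infty$.
Then Max-3-Cut on graphs with $m$ edges can be approximated in polynomial time within an additive $cm/2$.
Consequently $c\ge2/17$ unless {\rm P${}={}$NP}.
\end{theorem}

Under the Unique Games Conjecture, and relying on a recent preprint of Heilman~\cite{Hei26}, the same reduction gives $c>0.3279$.

\subsection{Related work}
Puleo and Milenkovic~\cite{PM15} gave constant-ratio algorithms for bounded cluster sizes.
The later ratio $5.37$ of Ji et al., and the ratios $3/2$ for $k=3$ and $13/7$ for $k=4$ of Kononov and Il'ev, are reviewed in~\cite{MCC26}.
Ordinary pivoting is due to Ailon et al.~\cite{ACN08}.

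Cao et al.~\cite{CCL24} introduced the cluster LP.
They proved that its gap is at least $4/3$, and that the problem is hard to approximate within $24/23-\epsilon$ under randomized reductions.
Garc\'ia-Soriano and Schohn~\cite{GS26} rounded the LP within $1.3865$.
Azizeddin and Kipouridis~\cite{AK27} reached $4/3$, and went slightly below it with a semidefinite program.
To our knowledge, the only earlier bounds on the quantities in Theorems~\ref{thm:gap} and~\ref{thm:hard} from below are those inherited from~\cite{CCL24}, namely $4/3$ and $1/23$.

Several of our tools are borrowed.
Cluster sampling goes back to the rounding of Kleinberg and Tardos~\cite{KT02} for uniform metric labeling,
and the clique on $k+1$ vertices is an analogue of their gap example.
Charging a cluster to the LP cost of the pairs it removes is the usual accounting in pivoting analyses~\cite{ACN08,CCL24}.
Removing the closed neighborhood of a vertex with few conflicts resembles the kernelization rule of Cao and Chen~\cite{CC12}.

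\subsection{Organization of the paper}
Section~2 fixes the notation.
Sections~3, 4 and~5 prove Theorems~\ref{thm:gap}, \ref{thm:barrier} and~\ref{thm:hard}, respectively.
Section~6 lists what remains open.

\section{Preliminaries}
Let $G=(V,E^+\cup E^-)$ be a complete edge-signed graph.
An {\em error} of a partition $\mcP$ is a separated positive pair or an unseparated negative pair, and $\cost(\mcP)$ counts the errors.
A partition is {\em $k$-feasible} if its parts have size at most $k$.
The set $N^+[v]$ consists of $v$ and its positive neighbors.
Ordinary pivoting repeatedly picks a uniformly random remaining vertex $p$ and removes what remains of $N^+[p]$ as a cluster.

The partition $\Split_k(\mcP)$ cuts each part of $\mcP$ into sets of size $k$ and at most one smaller set.
Throughout, these sets are chosen uniformly at random.
By convexity, if $k<n\le2k$, then every $k$-feasible partition of $n$ vertices separates at least $k(n-k)$ pairs.

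\subsection{The capacitated cluster linear program}
A feasible solution assigns weights $z_S\ge0$ to the nonempty sets $S\subseteq V$ with $|S|\le k$, so that $\sum_{S\ni v}z_S=1$ for every $v$.
Put
\[
y_{uv}=\sum_{S\ni u,v}z_S,\qquad x_{uv}=1-y_{uv},\qquad
\ell_{uv}=\begin{cases}x_{uv},&uv\in E^+,\\ y_{uv},&uv\in E^-.\end{cases}
\]
The cost of $z$ is $L(z)=\sum_e\ell_e$, and $L_k^*$ is its minimum.
The {\em LP distances} $x$ satisfy the triangle inequality, with $x_{vv}=0$.
Hence the values $\ell_e$ sum to at least $1$ on every {\em bad triangle}, that is, a triangle with exactly one negative edge.
The capacity gives
\begin{equation}
\label{eq:row}
\sum_{u\ne v}y_{uv}=\sum_{S\ni v}z_S(|S|-1)\le k-1\qquad\mbox{for every }v.
\end{equation}
Intersecting all sets with $U\subseteq V$ gives a feasible solution on $U$ with the same distances.

On $n>k$ vertices arranged in a cycle, the {\em cyclic solution} gives weight $1/k$ to each of the $n$ intervals of $k$ consecutive vertices.
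It is feasible and satisfies Eq.~\eqref{eq:row} with equality.
Its distances therefore sum to $n(n-k)/2$, and
\begin{equation}
\label{eq:cyclic}
L(z)\le\tfrac12n(n-k)+|E^-|.
\end{equation}

{\em Cluster sampling} repeatedly draws a set $S$ with probability proportional to $z_S$ and makes its remaining vertices a cluster.
We denote the resulting $k$-feasible partition by $\mcR$.

\begin{lemma}[Cao et al.~\cite{CCL24}]
\label{lem:sample}
A pair at distance $x$ is separated in $\mcR$ with probability $2x/(1+x)$.
\end{lemma}
\begin{proof}
The first drawn set that meets the pair decides it.
Such sets have total weight $1+x$, and those containing only one of the two vertices have total weight $2x$.
\end{proof}

\section{The exact integrality gap}
Fix $k\le K$ and the target ratio $\rho=\gamma(k,K)$.
The {\em surplus} $s_e$ of a pair $e$ is $\rho\ell_e$ minus the probability that $e$ is an error of $\mcR$.
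By Lemma~\ref{lem:sample},
\begin{equation}
\label{eq:surplus}
s_e=f(x_e):=\rho x_e-\frac{2x_e}{1+x_e}\quad(e\in E^+),\qquad s_e\ge(\rho-1)y_e\quad(e\in E^-).
\end{equation}
If the total surplus is nonnegative, then $\E[\cost(\mcR)]\le\rho L(z)$.

Call a nonempty set $C$ {\em removable} if, when $C$ is separated from $V\setminus C$ and split into parts of size at most $K$,
the expected number of errors among the pairs meeting $C$ is at most $\rho\sum_{e\cap C\ne\emptyset}\ell_e$.
We will find a removable set whenever the total surplus is negative.
Algorithm~\ref{alg:round} then achieves the ratio $\rho$.

\begin{algorithm}[htbp]
\caption{Rounding within the integrality gap.\label{alg:round}}
\begin{algorithmic}[1]
\Require $G$, capacities $k\le K\le(1+\delta_0)k$, a feasible solution $z$ with capacity $k$;
\Ensure a $K$-feasible partition.
\While{the remaining pairs have negative total surplus}
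  \State find a removable set $C$ by Lemma~\ref{lem:exact} if $K=k$, and by Lemma~\ref{lem:violate} otherwise;
  \State output $\Split_K(\{C\})$, delete $C$, and restrict $z$ to the remaining vertices;
\EndWhile
\State partition the remaining vertices by cluster sampling.
\end{algorithmic}
\end{algorithm}

\subsection{No capacity violation}
\begin{lemma}
\label{lem:exact}
Let $K=k$, so that $\rho=2k/(k+1)$.
If the pairs at a vertex $v$ have negative total surplus, then $C=N^+[v]$ has at most $k$ vertices and is removable.
\end{lemma}
\begin{proof}
For $k=1$ all surpluses vanish, so assume $k\ge2$.
Let $d$ be the positive degree of $v$; clearly $d\ge1$.
Write $\ell_u=\ell_{uv}$ and $\Lambda=\sum_{u\ne v}\ell_u$.

The function $f$ is convex and $f(1/k)=0$.
Its tangent at $1/k$ gives $f(x)\ge\beta(x-1/k)$, where $\beta=2k/(k+1)^2$.
So the distances on the positive edges at $v$ sum to less than $d/k$.
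By Eq.~\eqref{eq:row} they sum to at least $d-(k-1)$.
Hence $d\le k-1$, and $C$ needs no splitting.

No error of the cluster $C$ contains $v$.
It therefore suffices to prove
\begin{equation}
\label{eq:goal}
\sum_{{\rm errors}\ uw}(1-\rho\ell_{uw})\le\rho\Lambda.
\end{equation}
If $k=2$, then $C=\{v,u\}$, and the errors are the other positive edges $uw$ at $u$.
Each contributes at most $\rho y_{uw}$.
By Eq.~\eqref{eq:row} these terms sum to at most $\rho x_{uv}\le\rho\Lambda$.

Assume now that $k\ge3$, and let $\theta=1-1/\rho=(k-1)/(2k)$.
Since $\rho-1\ge\beta$, the total surplus at $v$ is at least $\beta(\Lambda-d/k)$.
Thus
\begin{equation}
\label{eq:Lambda}
\Lambda<d/k\le2\theta.
\end{equation}

We next bound the individual values $\ell_u$.
By the AM--GM inequality,
\[
f(x)=\rho(1+x)+\frac2{1+x}-\rho-2\ge-(\sqrt2-\sqrt\rho)^2\ge-\frac{(2-\rho)^2}{4\rho}=-\frac1{2k(k+1)}.
\]
If $uv$ is negative, it follows that $(\rho-1)\ell_u<(k-1)/(2k(k+1))$, so $\ell_u<1/(2k)\le\theta$.
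If $uv$ is positive, it follows that $f(\ell_u)<(k-2)/(2k(k+1))$.
The function $f$ increases on $[1/k,1]$, and for $k\ge4$,
\[
f(\theta)=\frac{(k-1)(k-3)}{(k+1)(3k-1)}\ge\frac{k-2}{2k(k+1)}.
\]
For $k=3$ we have $f(4/9)=2/39>1/24$.
In summary, $\ell_u\le\theta$, except possibly when $k=3$, $uv$ is positive, and $\ell_u<4/9$.

Every error $uw$ forms a bad triangle with $v$.
So $\ell_{uw}\ge1-\ell_u-\ell_w$, and
\[
1-\rho\ell_{uw}\le\rho(\ell_u+\ell_w-\theta).
\]
Call the error {\em costly} if $\rho\ell_{uw}<1$.
For Eq.~\eqref{eq:goal}, it is enough to show that the terms $\ell_u+\ell_w-\theta$ sum to at most $\Lambda$ over the costly errors.
A costly error has $\ell_u+\ell_w>\theta$, so by Eq.~\eqref{eq:Lambda} no two costly errors are disjoint.
If there are any, they form a triangle or a star.

For a triangle, the sum is at most $2\Lambda-3\theta<\Lambda$.
For a star with center $u$ and $j$ edges, the sum is at most $j(\ell_u-\theta)+\Lambda-\ell_u$, which is at most $\Lambda$ when $\ell_u\le\theta$.

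In the exceptional case we have $k=3$, $\theta=1/3$ and $y_{uv}>5/9$.
Every costly error $uw$ then has $y_{uw}>1/3$:
if it is positive then $x_{uw}<2/3$, and if it is negative then $y_{uw}\ge1-\Lambda>1/3$.
Eq.~\eqref{eq:row} at $u$ gives $j/3<2-5/9$, so $j\le4$.
Finally, $4(\ell_u-1/3)\le\ell_u$ because $\ell_u<4/9$.
\end{proof}

\subsection{A small capacity violation}
When $K>k$, negative surplus may come from a near-clique with more than $K$ vertices.
Splitting it can use up the whole LP budget of its inner pairs.
We pay for its boundary by observing that the LP solution spends capacity on every boundary pair that it keeps together.

\begin{lemma}
\label{lem:violate}
Write $\rho=2/(1+\tau)$, and suppose that $\tau\le10^{-6}$.
If the total surplus is negative, then there is a removable set.
\end{lemma}
\begin{proof}
Eq.~\eqref{eq:gamma} gives $\rho<2$, so $\tau>0$, and we have $f(x)=\rho x(x-\tau)/(1+x)$.
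Call a pair {\em short} if $x<\tau$, and {\em long} if $x\ge1/40$.
Whatever its sign, a short pair has surplus at least $-2\tau x$, a long pair has surplus at least $y/6400$, and every other pair has nonnegative surplus.
Hence
\begin{equation}
\label{eq:longshort}
\sum_{e\ {\rm long}}y_e<12800\,\tau\sum_{e\ {\rm short}}x_e.
\end{equation}

\paragraph{Choosing the set.}
For a set $S$, let $W(S)$ be the sum of $x$ over its short pairs, and let $X(S)$ be the sum over all its pairs.
For $u\in S$ put
\[
\nu_u(S)=|\{v\in S: uv\mbox{ is long}\}|+\sum_{v\in V:\ uv\ {\rm long}}y_{uv}.
\]
Then
\[
\sum_Sz_S\sum_{u\in S}\nu_u(S)=4\sum_{e\ {\rm long}}y_e,\qquad
\sum_Sz_SW(S)\ge(1-\tau)\sum_{e\ {\rm short}}x_e.
\]
By Eq.~\eqref{eq:longshort}, some $S$ in the support of $z$ has $\sum_{u\in S}\nu_u(S)<W(S)/10$.
So some $p\in S$ has $\nu:=\nu_p(S)<W(S)/(10|S|)$.
Define
\[
A=\{u\in V:x_{pu}<1/40\},\qquad C=\{u\in V:x_{pu}<1/20\},\qquad m=|C|.
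\]
Eq.~\eqref{eq:row} at $p$ gives $m\le2k$.
By the definition of $\nu$, we have $|S\setminus A|\le\nu$ and $\sum_{w\notin A}y_{pw}\le\nu$.

The first of these bounds gives $X(S\cap A)\ge W(S)-\tau\nu|S|\ge W(S)/2$.
For every vertex $u$, the triangle inequality gives $\sum_{v\in S\cap A}x_{uv}\ge X(S\cap A)/|S|$.
Summing over $u\in C$, we get $2X(C)\ge mW(S)/(2|S|)$, and so
\begin{equation}
\label{eq:nu}
\nu m<\tfrac25X(C).
\end{equation}
In particular $\nu<m/5$.
Since $|C\setminus A|\le2\nu$, we have $|A|\ge m/2$.
Call a vertex $w\notin C$ {\em near} if $x_{pw}\le2/3$.
There are at most $3\nu$ near vertices.

\paragraph{The accounting.}
The {\em excess} of a pair meeting $C$ is its error probability minus $\rho\ell_e$.
We show that the total excess is at most $0$.

The random split of $C$ separates $F=K\max\{0,m-K\}$ inner pairs, each with the same probability $q$.
A positive inner pair has excess $q-\rho x$.
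A negative inner pair has excess $1-q-\rho y\le q-\rho x$, because $x<1/10$.
So the inner pairs have total excess at most $F-\rho X(C)$.

If $u\in C$ and $w\notin C$ is not near, then $x_{uw}>3/5>1/\rho$, and the pair $uw$ has nonpositive excess.
If $m\le K$, then by Eq.~\eqref{eq:nu} the total excess is at most $3\nu m-\rho X(C)\le0$.

Suppose that $m>K$.
For $u\in C$, Eq.~\eqref{eq:row} reads $\sum_{v\in C}x_{uv}-\sum_{w\notin C}y_{uw}\ge m-k$.
Summing over $u$ and using Eq.~\eqref{eq:gamma},
\[
F\le\frac\rho2m(m-k)\le\rho X(C)-\frac\rho2\sum_{u\in C,\,w\notin C}y_{uw}.
\]
Thus the inner pairs leave a credit of $\rho y_{uw}/2$ for each boundary pair $uw$.
Fix a near vertex $w$.
After the credit, a positive pair $uw$ has excess
\[
1-\rho x_{uw}-\frac\rho2y_{uw}=\frac\rho2(\tau-x_{uw}).
\]
A negative pair has excess $-\frac{3\rho}2y_{uw}$, which is no larger because $x_{uw}<3/4$.
Every $u\in A$ has $x_{uw}\ge1/40$.
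Therefore $\sum_{u\in C}(\tau-x_{uw})\le\tau m-m/80<0$, and the total excess is at most $0$.
\end{proof}

\subsection{The resulting gap}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Consider a positive clique on $n$ vertices with $K<n\le2K$.
It has $\OPT_K=K(n-K)$, and $L_k^*=n(n-k)/2$ by Eqs.~\eqref{eq:row} and~\eqref{eq:cyclic}.
So some clique attains the ratio $\gamma(k,K)$.

For the upper bound, let $\delta_0=10^{-13}$.
If $k<K\le(1+\delta_0)k$, then $\delta_0k\ge1$.
Taking $n=K+\lceil\sqrt{\delta_0}\,k\rceil$ in Eq.~\eqref{eq:gamma} gives
\[
1+\tau\le\frac nK\cdot\frac{n-k}{n-K}\le(1+\sqrt{\delta_0}+\delta_0)(1+\sqrt{\delta_0})<1+10^{-6},
\]
so Lemma~\ref{lem:violate} applies.
If $K=k$, negative total surplus forces negative surplus at some vertex, so Lemma~\ref{lem:exact} applies.

Algorithm~\ref{alg:round} is therefore well defined.
Each removal costs in expectation at most $\rho$ times the LP cost of the pairs it deletes.
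The final sampling costs in expectation at most $\rho$ times the LP cost of the remaining pairs.
The expected total is at most $\rho L(z)$, and we take $z$ optimal.
\end{proof}

For fixed $k$ the LP has polynomial size, which gives the following.

\begin{corollary}
For every fixed $k$, Capacitated Cluster Editing has a randomized polynomial-time algorithm with expected ratio $2k/(k+1)$.
\end{corollary}

For $4\le k\le7$ this is below the ratios proved or reported in~\cite{MCC26}.

\section{A barrier for hybrid rounding}
The clique example shows that the LP pays only about $k/2$ for each vertex by which a cluster is too large, whereas a partition pays $k$.
We now add vertices whose eviction costs slightly more than that half price.
The LP keeps them in the cluster, while an optimal partition does much better by evicting them.

\subsection{The instances}
Fix a rational $0<\eta<1/4$ and a small $0<\delta\le1/10$.
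Choose integers $k$ and $t$ such that $1\le t\le\delta k$ and $\eta k$ is an integer.
A {\em block} consists of disjoint sets $A$ and $B$, with $|A|=k$ and $|B|=t$, and a subset $A_0\subset A$ of size $\eta k$.
The pairs between $A_0$ and $B$ are negative, and all other pairs in the block are positive.
The instance $G_N$ consists of $N$ blocks, with all pairs between different blocks negative.

Using $A$ and $B$ as clusters, and using the cyclic solution in each block, we get
\begin{equation}
\label{eq:upper}
\OPT_k\le(1-\eta)Nkt,\qquad L_k^*\le\left(\tfrac12+\eta+\tfrac\delta2\right)Nkt.
\end{equation}
For a partition $\mcQ$, let $\sep(\mcQ)$ be the number of negative pairs inside blocks that $\mcQ$ separates.
The errors in a block number its separated pairs, plus $\eta kt$, minus twice its separated negative pairs.
A $k$-feasible partition separates at least $kt$ pairs in each block, so it satisfies
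\begin{equation}
\label{eq:lower}
\cost(\mcQ)\ge(1+\eta)Nkt-2\sep(\mcQ).
\end{equation}

For a feasible $z$, let $X_A$ be the sum of $x$ over the pairs inside the sets $A$.
Let $X_{AB}$ be the sum over the pairs between $A$ and $B$ in a common block.

\begin{lemma}
\label{lem:rigid}
If $L(z)\le(1+\delta)L_k^*$, then $X_A\le Nkt$ and $X_{AB}\le\frac{12\delta}{1-4\eta}Nkt$.
Moreover, $L_k^*\ge(\frac12+\eta-4\delta)Nkt$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:upper}, $X_A\le L(z)\le(\frac12+\eta+2\delta)Nkt\le Nkt$.
Let $X^-$ be the sum of $x$ over the negative pairs inside blocks.
Counting only the pairs in $X_A$ and $X_{AB}$,
\[
L(z)\ge X_A+X_{AB}+\eta Nkt-2X^-.
\]
By Eq.~\eqref{eq:row}, the distances from a vertex to the rest of its block sum to at least $t$.
Summing over the vertices of the sets $A$ gives $2X_A+X_{AB}\ge Nkt$.

For $u\in A_0$ and $v\in B$, average the inequality $x_{uv}\le x_{uu'}+x_{u'v}$ over $u'\in A$.
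Summing over $u$ and $v$ gives $X^-\le\eta X_{AB}+2\delta X_A$.
Together, these inequalities give
\[
L(z)\ge\left(\tfrac12+\eta-4\delta\right)Nkt+\left(\tfrac12-2\eta\right)X_{AB}.
\]
Comparison with the upper bound on $L(z)$ bounds $X_{AB}$.
Taking $z$ optimal bounds $L_k^*$.
\end{proof}

\subsection{The performance analysis}
Fix $0<\epsilon<1$.
The constants hidden in $O(\delta)$ below may depend on $\eta$, $\epsilon$ and the pivoting rule, but not on $k$, $t$, $N$ or $z$.
By Lemmas~\ref{lem:sample} and~\ref{lem:rigid}, every $z$ with $L(z)\le(1+\delta)L_k^*$ satisfies
\begin{equation}
\label{eq:R}
\E[\sep(\mcR)]\le2X_{AB}=O(\delta)Nkt.
\end{equation}

\begin{lemma}
\label{lem:faithful}
Let $N=1$ and $L(z)\le(1+\delta)L_k^*$.
Let $\mcP$ come from a fixed faithful rule, and let $\mcQ=\Split_k(\mcP)$.
If $\delta$ is small enough, then $\E[\min\{\cost(\mcR),\cost(\mcQ)\}]\ge(1+\eta-\epsilon)kt$.
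\end{lemma}
\begin{proof}
Choose $\xi>0$ such that $\omega(x)\le\epsilon/20$ for $x\le\xi$.
Given the first pivot $p$, a vertex $u$ misses the first cluster with probability at most $\epsilon/20+x_{pu}/\xi$.
We have
\[
\sum_{u\in A_0}\sum_px_{pu}\le2X_A+X_{AB}\le3kt,\qquad
\sum_{v\in B}\sum_px_{pv}\le X_{AB}+t^2.
\]
So the expected number of negative pairs not contained in the first cluster is at most
\[
\frac\epsilon{10}kt+\frac{t\cdot3kt+k(X_{AB}+t^2)}{\xi(k+t)}\le\left(\frac\epsilon{10}+O(\delta)\right)kt.
\]
The first cluster has at most $k+t$ vertices, so the random split separates each of its pairs with probability at most $2t/k\le2\delta$.
Hence $\E[\sep(\mcQ)]\le(\epsilon/10+O(\delta))kt$.
By Eq.~\eqref{eq:lower}, the smaller of the two costs is at least $(1+\eta)kt-2\sep(\mcR)-2\sep(\mcQ)$.
Taking expectations and using Eq.~\eqref{eq:R} completes the proof.
\end{proof}

Ordinary pivoting is not faithful, and it sometimes evicts exactly $B$.
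This gain is outweighed by the rare but expensive event that the pivot lies in $B$.

\begin{lemma}
\label{lem:ordinary}
Let $L(z)\le(1+\delta)L_k^*$.
Let $\mcP$ come from ordinary pivoting, and let $\mcQ=\Split_k(\mcP)$.
If $\delta$ is small enough, and $N$ is large enough given $k$ and $t$, then $\E[\min\{\cost(\mcR),\cost(\mcQ)\}]\ge(1+\eta-\epsilon)Nkt$.
\end{lemma}
\begin{proof}
The costs of $\mcQ$ in the blocks are independent and identically distributed.
Consider the first pivot in a block.
\begin{itemize}
\item If it lies in $A\setminus A_0$, the whole block becomes a cluster.
By Eq.~\eqref{eq:lower}, the expected cost after the split is at least $(1+\eta-4\eta\delta)kt\ge(1+\eta-\delta)kt$.
\item If it lies in $A_0$, then $A$ is separated from $B$, at cost $(1-\eta)kt$.
\item If it lies in $B$, then $A_0$ is separated from $A\setminus A_0$, at cost $\eta(1-\eta)k^2$.
\end{itemize}
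These cases have probabilities $(1-\eta)k/(k+t)$, $\eta k/(k+t)$ and $t/(k+t)$.
So the expected cost of a block is at least
\[
\frac{(1-\eta)(1+3\eta-\delta)}{1+\delta}\,kt.
\]
Since $(1-\eta)(1+3\eta)=1+\eta+\eta(1-3\eta)$, this exceeds $(1+\eta)kt$ for small $\delta$.

Put $T=(1+\eta)Nkt$.
By the law of large numbers, $\Pr[\cost(\mcQ)<T]\le\epsilon/4$ for large $N$.
By Eq.~\eqref{eq:lower}, the expected minimum is at least $T-\epsilon T/4-2\E[\sep(\mcR)]$.
Now apply Eq.~\eqref{eq:R}.
\end{proof}

\begin{lemma}
\label{lem:blind}
Let $z$ be the cyclic solution on $n=k+t$ vertices, and let a blind rounding make at most $2^t$ proposals.
If $\delta$ is small enough, then $G_1$ can be placed on these vertices so that $L(z)\le(1+\epsilon)L_k^*$
and the expected cost of the cheapest proposal is at least $(1+\eta-\epsilon)kt$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:cyclic} and Lemma~\ref{lem:rigid}, $L(z)\le(1+O(\delta))L_k^*$ for every placement.
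Choose the placement uniformly at random.
The proposals are independent of it.

Fix a proposal $\mcQ$, and let $W$ be the complement of its largest part.
Every vertex is separated from at least $|W|$ others.
If $|W|>4t$, then more than $2kt$ pairs are separated, so $\cost(\mcQ)\ge(2-\eta)kt\ge(1+\eta)kt$.

Otherwise $\sep(\mcQ)\le\eta k|B\cap W|+4t^2$.
By Eq.~\eqref{eq:lower}, we then have $\cost(\mcQ)\ge(1+\eta-\epsilon/2-8\delta)kt$ unless $|B\cap W|>\epsilon t$.
Any $j$ given vertices of $B$ all land in $W$ with probability at most $(4\delta)^j$.
So the exceptional event has probability at most $2^t(4\delta)^{\epsilon t}$.

Choose $\delta$ with $(4\delta)^\epsilon\le\epsilon/32$.
Then the probability that some proposal is exceptional is at most $(\epsilon/8)^t\le\epsilon/8$.
The expected cost is therefore at least $(1-\epsilon/8)(1+\eta-\epsilon/2-8\delta)kt$, which is at least $(1+\eta-\epsilon)kt$ for small $\delta$.
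Some fixed placement attains at least this average.
\end{proof}

\subsection{The resulting lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} give $\OPT_k=(1-\eta)Nkt$, since $\sep(\mcQ)\le\eta Nkt$ for every $\mcQ$.
Applied with an accuracy $\epsilon'$, Lemmas~\ref{lem:faithful}--\ref{lem:blind} give the ratio $(1+\eta-\epsilon')/(1-\eta)$.
This tends to $5/3$ as $\eta\to1/4$ and $\epsilon'\to0$.
For part (b), take $k\ge1/\delta$ and $t=\lfloor\delta k\rfloor$.
Then $t\ge\delta n/4$, so we may take $c=\delta/4$.
\end{proof}

\section{The hardness of downsizing}
We use the following result of Austrin et al.~\cite{AOTW14}.
For every $\epsilon>0$, it is NP-hard, given a $3$-colorable graph, to find a $3$-coloring in which a fraction $16/17+\epsilon$ of the edges is bichromatic.
Edge weights and parallel edges can be removed with an arbitrarily small change in these fractions,
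by the standard replacement of vertices with large sets and of edges with quasirandom bipartite graphs; see~\cite{CST01}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $H$ be a simple graph with $n_0$ vertices and $m$ edges, whose best $3$-coloring has $m^*$ bichromatic edges.
Set $k=n_0+3m+2$, and add isolated vertices to $H$ until it has $3k$ vertices.
Make the edges of $H$ negative and all other pairs positive.

The partition with a single part costs $m$.
Every other partition separates at least $3k-1$ pairs, and so costs at least $3k-1-m>m$.
Thus $\OPT_\infty=m$, and we know an optimal uncapacitated partition.

A partition into three parts of size $k$ that separates $j$ edges of $H$ costs $3k^2+m-2j$.
Since $k\ge n_0$, every $3$-coloring of the original graph extends to such a partition.
Hence the algorithm returns a partition of cost at most
\[
3k^2+m-2m^*+cm\le3k^2+2m.
\]

A $k$-feasible partition with part sizes $s_i$ separates $3k^2+\frac12\sum_is_i(k-s_i)$ pairs.
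If one of its parts has size below $k$, then at least two do, and each has $s_i(k-s_i)\ge k-1$.
Such a partition costs at least $3k^2+k-1-m>3k^2+2m$.
So the output has three parts of size $k$, and it separates $j\ge m^*-cm/2$ edges of $H$.
If $c<2/17$, this solves the NP-hard problem stated above.
\end{proof}

Under the Unique Games Conjecture, the reduction of Khot et al.~\cite{KKMO07} at correlation $-1/2$,
combined with the three-candidate Plurality is Stablest theorem in Heilman's preprint~\cite{Hei26},
makes it NP-hard to distinguish $m^*\ge(1-\epsilon)m$ from $m^*\le(\alpha_3+\epsilon)m$, where $\alpha_3=0.83600\ldots$.
With this input the reduction gives $c\ge2(1-\alpha_3)>0.3279$ unless P${}={}$NP.

\section{Conclusion}
With capacity $k$, the integrality gap of the cluster LP is exactly $2k/(k+1)$, and cliques remain the worst instances under a sufficiently small capacity violation.
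Comparing with the integral optimum gets around this gap, as Ma et al.\ showed.
However, the hybrid of sampling, ordinary or faithful pivoting, and random downsizing cannot go below $5/3$.
On our instances, a better algorithm has to use the signs when it chooses the vertices to evict, or has to start from a stronger relaxation.

Two questions remain open.
The best ratio of these hybrids lies between $5/3$ and the bound $1.7537$ of~\cite{MCC26}.
We conjecture that sampling an optimal LP solution already attains $5/3$, but we have not been able to prove this.
We also do not know whether, as $k\to\infty$, the gap approaches $\max\{4/3,\gamma(k,K)\}$ for every fixed value of $K/k$.

\end{document}
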